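# Randomized Patrols versus the Shortest Tour: Expected Detection Time on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the patrolling model of Klaška, Kučera, Musil and Řehák, a Defender minimizes the expected time to detect an attack by an observing Attacker. When all targets have cost 1, the best deterministic strategy repeats a shortest tour. We ask how much randomization can gain in this case on undirected graphs.

We solve lines exactly. On a line of $n$ unit edges with targets at both ends, the value is $(1+1/\sqrt2)n+O(1)$, while the tour takes $2n$. On every tree whose leaves are targets, the gain lies between $2/3$ and $5/3$ times an explicit parameter, which vanishes only for stars. On every undirected graph, the value is at least $(2+\sqrt2)/4$ times the Held–Karp bound, and this constant is sharp. Christofides' tour is within a factor $3-\sqrt2<1.586$ of the best randomized strategy. For arbitrary costs, the sharp constant for a weighted Held–Karp bound is $1/(2\ln2)$.

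## 1 Introduction

In *adversarial patrolling*, a Defender walks through a graph, and an Attacker who knows the strategy and watches the walk chooses when and where to strike. Klaška, Kučera, Musil and Řehák [10] introduced a version in which the damage is the detection time multiplied by the target's cost. They proved that optimal strategies exist and that finite memory approaches the optimal value $\mathrm{Val}$.

Their example of the benefit of randomization uses unequal costs. In their experiments on tree-shaped airports the costs are equal, and the length of the shortest tour serves as the estimate of $\mathrm{Val}$. This is a plausible choice. No target deserves extra attention, and a tree offers no alternative routes.

We ask *whether the shortest tour is optimal for equal costs, and how far from optimal it can be*. It turns out to be suboptimal even on a line. The Defender does better by occasionally returning to the region just searched.

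**Our results** concern undirected graphs. Costs equal 1 unless stated otherwise, and all leaves of lines and trees are targets.

- We determine the value of every line, and show that an optimal Defender needs to remember only the direction of travel. For $n\ge2$ unit edges,
$$\mathrm{Val}=n+\tfrac12\Big(1+\sqrt{2n^2+(-1)^n}\Big).$$
- For a tree of total length $\mu$, we prove $\frac23W\le 2\mu-\mathrm{Val}\le\frac53W$. Here $W$ is the length of the smaller component left by deleting an edge, averaged over edges in proportion to their lengths. For all large three-terminal airports of [10], the optimum lies between 1.8% and 7% below the tour.
- For every graph, $\mathrm{Val}\ge\frac{2+\sqrt2}{4}\mathrm{HK}$, where $\mathrm{HK}$ is the Held–Karp bound. Long lines show that the constant is sharp. With arbitrary costs and the corresponding weighted bound, the sharp constant is $1/(2\ln 2)$.
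- The supremum of the ratio of the shortest tour to $\mathrm{Val}$ is exactly $4-2\sqrt2\approx1.172$ on trees. On all graphs it lies between $4/3$ and $3-\sqrt2$, and a tour meeting the upper bound can be computed in polynomial time.

### 1.1 Related work

The closest work is [10]. Kůr, Musil and Řehák [11] automate the choice of memory in strategy synthesis and again use airports as a benchmark. These methods are heuristic and do not bound the distance from the optimum. Yang et al. [14] arrive at the maximum expected hitting time as an objective for memoryless patrols. Mellor et al. [12] minimize expected detection time against an attacker who cannot see the patroller. The optimality of the shortest tour among deterministic patrols is classical [5]. We know of no earlier solution of lines, or sharp Held–Karp bound, for the model of [10].

Patrols that reverse at random appear in work on fixed attack durations [1]. For fixed durations and an unobserved patroller, Alpern et al. [2] and Bui and Lidbetter [3] solve the continuous game on trees. Their patrols also spend extra time near the leaves.

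Our lower bounds use Gal's theorem on searching a tree [8] and standard uncrossing of cuts. The linear program in Section 5 is the connectivity relaxation studied by Goemans and Bertsimas [9]. Our treatment of the matching in Christofides' algorithm [6] follows Wolsey [13].

## 2 The Model

In this section we recall the model of [10] and restate its value in a local form.

### 2.1 Terrain model

The terrain is a finite connected undirected graph $G=(V,E)$. Traversing an edge $e$ in either direction takes a positive integer time $\ell_e$. There is a set $T\subseteq V$ of at least two targets, with costs $\alpha(\tau)>0$. We speak of *unit costs* if $\alpha\equiv1$. The auxiliary trees in our proofs may have positive real lengths.

In a tree, **we always assume that every leaf is a target**. The *sides* of an edge $e$ are the two components left by deleting it. A side $S$ together with $e$ is a *branch*, written $S+e$. Let $\mu(S)$ be the total length of $S$, and $\mu$ that of the tree. Let $m_e$ be the smaller of the lengths of the two sides of $e$, and put
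$$W=\frac1\mu\sum_e\ell_em_e .$$

For any nonnegative edge weights, a tree has a *balanced root*: a vertex $o$ such that, for each edge, the side avoiding $o$ is no heavier than the other side. To find one, direct every edge toward its heavier side, breaking ties arbitrarily, and take a sink.

### 2.2 Defender and Attacker

A Defender's strategy chooses the next vertex at random, depending on the history. Together with an initial vertex, it defines a random infinite walk $v_1,v_2,\dots$, which we call a *patrol*. Conversely, every random walk with a fixed initial vertex arises in this way.

The Attacker may attack once. When the Defender leaves $v_n$, the Attacker knows $v_1,\dots,v_{n+1}$. An attack on $\tau$ at this moment causes damage $\alpha(\tau)H_{n,\tau}$, where $H_{n,\tau}$ is the time until the next arrival at $\tau$.

### 2.3 Protection value

The value of a patrol is the supremum of the expected damage over all Attacker's strategies. The infimum over patrols is $\mathrm{Val}$, and it is attained [10, Theorem 3.1].

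Call a patrol *$\lambda$-safe* if, for all $n$ and $\tau$, almost surely
$$\alpha(\tau)\,\mathbb E[H_{n,\tau}\mid v_1,\dots,v_{n+1}]\le\lambda .$$
By averaging, it suffices to verify this inequality conditionally on more information, such as the Defender's internal state.

**Lemma 2.1.** *$\mathrm{Val}\le\lambda$ if and only if a $\lambda$-safe patrol exists.*

*Proof.* The observations at which a given Attacker strikes define disjoint events. Hence a $\lambda$-safe patrol has value at most $\lambda$.

Conversely, take an optimal patrol. Suppose that after some history $h=v_1,\dots,v_{n+1}$ of probability $p>0$, an attack has conditional expected damage at least $\mathrm{Val}+\kappa$, where $\kappa>0$. The Attacker uses this attack if $h$ occurs. Otherwise the Attacker waits until the first move deviating from $h$ is complete. The continuation is itself a patrol, so it admits expected damage at least $\mathrm{Val}-\delta$, for any $\delta>0$. The total is at least $\mathrm{Val}+p\kappa-\delta$, a contradiction for small $\delta$. ∎

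#### 2.3.1 Discussion

Assume unit costs, and let $\mathrm{TSP}$ be the length of a shortest closed walk through all targets. Repeating this walk has value at most $\mathrm{TSP}$, and no deterministic patrol does better. Indeed, at a moment when all targets have been visited, consider the target whose next visit comes last. The walk between its previous and next visits contains every target.

Now take the line $a,u,v,b$ with three unit edges, so that $\mathrm{TSP}=6$. Modify the sweep as follows. On reaching $u$ from $a$, or $v$ from $b$, turn back with probability $1/5$. A trip from one end to the other then takes $3.5$ in expectation.

An attack on $a$ lasts $2+3.5=5.5$ in expectation if it starts as the Defender leaves $u$ for $v$. If it starts as the Defender leaves $a$, it lasts $1+\frac15+\frac45\cdot5.5=5.6$. Attacks on $b$ are symmetric, and no other attack is better. Thus $\mathrm{Val}\le5.6$. An early attack risks the Defender's return, while a late attack gives up part of the Defender's absence.

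## 3 Lower Bounds on Trees

In this section we bound the fraction of time that a safe patrol must spend on each edge.

Fix a $\lambda$-safe patrol on a tree with positive real lengths. Let $L(n)$ be the expected duration of its first $n$ moves. Pass to a subsequence along which, for every edge $e$, the expected time spent on $e$ during these moves, divided by $L(n)$, converges. Call the limit $f_e$ the *share* of $e$. The shares sum to 1, and we write $f(S)$ for the total share of a subtree $S$.

**Lemma 3.1.** *Let $S$ be a side of $e$, and let $v$ be the endpoint of $e$ in $S$. Suppose that at every departure from $v$ along $e$, the conditional expected time to return to $v$ is at most $A$. Then*
$$Af_e\ge2\ell_e\,(1-f(S)).\tag{1}$$

*Proof.* The numbers of traversals of $e$ in the two directions differ by at most one. So the expected number of these departures, divided by $L(n)$, tends to $f_e/(2\ell_e)$.

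The excursions that they start cover all time spent outside $S$ after the first visit to $S$. That visit has finite expected time, because $S$ contains a target. Each excursion has conditional expected duration at most $A$. Sum over the departures among the first $n$ moves, divide by $L(n)$, and take the limit. ∎

We use the following theorem of Gal [8]. *For a tree $S$ with at least one edge and a vertex $v$, there is a distribution on the leaves other than $v$ such that every walk from $v$ needs expected time at least $\mu(S)$ to reach the chosen leaf.*

Assume unit costs. Applying this theorem at the initial vertex gives $\lambda\ge\mu$.

Next, when the Defender leaves a side $S$, attack a leaf drawn from Gal's distribution for $S$, or attack $v$ if $S=\{v\}$. The Defender must return to $v$ and then search $S$. Leaving $S$ during the search only adds time. Hence Lemma 3.1 applies with $A=\lambda-\mu(S)$. Such departures do occur, since both sides contain targets, and a return takes at least $2\ell_e$. We obtain
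$$2\ell_e\le\lambda-\mu(S),\qquad 1-f(S+e)\le(1-f(S))\Big(1-\frac{2\ell_e}{\lambda-\mu(S)}\Big).\tag{2}$$

**Theorem 3.2.** *If a tree with positive real lengths and unit costs has a $\lambda$-safe patrol, then*
$$\lambda\ge\Big(1+\frac1{\sqrt2}\Big)\mu\qquad\text{and}\qquad\lambda\ge2\mu-\frac53W.$$

*Proof.* Scale time so that $\lambda=1$. Then $\mu\le1$.

For the first bound, root the tree at a point where every branch has length at most $\mu/2$. If this point is inside an edge, subdivide the edge. The patrol remains safe.

Put $q(z)=1-(1-z)^2$. We claim that $f(B)\ge q(\mu(B))$ for every side or branch $B$ directed away from the root. This is trivial for a leaf. If it holds for a side $S$ of length $z$, then (2) gives
$$1-f(S+e)\le(1-z)(1-z-2\ell_e)\le(1-z-\ell_e)^2 .$$
It passes to unions of branches because $q(z+z')\le q(z)+q(z')$. This proves the claim.

If the branches at the root have lengths $z_i$, then
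$$1\ge\sum_iq(z_i)=2\mu-\sum_iz_i^2\ge2\mu-\mu^2/2 .$$
Since $\mu\le1$, we get $\mu\le2-\sqrt2$, which is the first bound.

For the second bound, take a balanced root of the original tree with respect to length. The lower side $S_e$ of $e$ then has length $m_e$. Put
$$p_e=2\ell_e\frac{1-2m_e}{1-m_e}\le2\ell_e .$$
We show by induction that $f(B)\ge p(B)$ for all lower sides and branches, where $p(B)=\sum_{e\in B}p_e$. Leaves and unions are immediate. By (2), the function $z\mapsto z+2\ell_e(1-z)/(1-m_e)$ is nondecreasing, and $f(S_e+e)$ is at least its value at $f(S_e)$. Therefore
$$f(S_e+e)\ge p(S_e)+2\ell_e\frac{1-p(S_e)}{1-m_e}\ge p(S_e)+p_e,$$
using $p(S_e)\le2m_e$.

Thus $1\ge\sum_ep_e$. Since $m_e\le\mu/2$ and $\mu\le2-\sqrt2$,
$$2\mu-1\le\sum_e\frac{2\ell_em_e}{1-m_e}\le\frac{2\mu W}{1-\mu/2}\le(4\sqrt2-4)W\le\frac53W.\qquad∎$$

## 4 Strategy Construction

In this section all costs are 1. We build patrols on trees from the leaves upward.

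### 4.1 Routines

A *routine at $v$* is a finite absorbing Markov chain that generates a closed walk from $v$. Each transition is either instantaneous or the deterministic traversal of an edge. Routines may call other routines, using fresh randomness. The state of a patrol includes its stack of calls.

A routine has *type* $(f,c)$, where $0\le f<1$ and $c>0$, if

- its expected duration is $t=fc$;
- its expected remaining duration is at most $t$ from every state.

Put $b=(1-f)c$. The routine is *served* in a patrol if, from every state outside its calls, the expected time until its next call is at most $b$. Intuitively, $f$ is the routine's share of time and $c$ is the mean interval between calls. For an indexed routine $R_i$, we write $t_i$ and $b_i$.

Each leaf has an instantaneous *leaf routine* of type $(0,\lambda)$. If all leaf routines are served, the patrol is $\lambda$-safe. This is immediate for attacks on leaves. For an inner target $\tau$, either the current move ends at $\tau$, or some leaf can be reached only by passing through $\tau$.

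We need two ways to build larger routines.

**Lemma 4.1 (extension).** *Let $R_0$ be a routine at $v$ of type $(f_0,c_0)$, and let $uv$ be an edge of length $\ell$. Suppose that*
$$f:=f_0+\frac{2\ell}{c_0}<1,\qquad c_0\le c\le c_0+\frac{\ell}{1-f}.$$
*Then there is a routine $R$ at $u$ of type $(f,c)$ such that $R_0$ is served whenever $R$ is.*

*Proof.* In one round, $R$ moves to $v$, calls $R_0$, and returns to $u$. It then stops with probability $\sigma=c_0/c$, and otherwise repeats. A round has expected duration $fc_0$, which also bounds its expected remainder. Hence $R$ has type $(f,c)$.

Suppose that $R$ is served. From outside $R$, the expected wait for $R_0$ is at most
$$b+\ell\le(1-f)c_0+2\ell=b_0.$$
From inside $R$ but outside $R_0$, it is at most $2\ell+\sigma b=b_0$. ∎

**Lemma 4.2 (merging).** *Let $R_1,R_2$ be routines at $v$ of types $(f_1,c_1),(f_2,c_2)$, with $f_1,f_2>0$. Put $f=f_1+f_2$. Suppose that $f_1,f_2\le1-f$, that $c\ge c_1,c_2$, and that*
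$$f_1(c-c_1)+f_2(c-c_2)\le f_1f_2\min(c_1,c_2).\tag{3}$$
*Then there is a routine $R$ at $v$ of type $(f,c)$ such that $R_1$ and $R_2$ are served whenever $R$ is.*

*Proof.* Throughout, $\{i,j\}=\{1,2\}$. Define
$$w_i=b_i-b=f_jc_i-(1-f)(c-c_i),\qquad\Lambda=f_1w_1+f_2w_2,\qquad y_i=\Lambda/f_i .$$
The hypotheses give $0\le w_i\le f_jc_i$ and $\Lambda\ge f_1f_2\max(c_1,c_2)$. Consequently,
$$t_j\le y_i=w_i+\frac{f_jw_j}{f_i}\le w_i+f_jc_j\le w_i+b=b_i.\tag{4}$$

For $y\in\{y_i,b_i\}$, define *phase $(j,y)$* as follows. Call $R_j$. Then stop with probability $(y-t_j)/b_i$, and otherwise enter phase $(i,b_j)$. By (4), the stopping probability lies in $[0,1]$.

The routine $R$ starts in phase $(j,y_i)$ with probability $f_iw_i/\Lambda$. These two probabilities sum to 1. Since $b_1b_2-t_1t_2=c_1c_2(1-f)>0$, at least one of the recurring phases $(1,b_2),(2,b_1)$ can stop. So $R$ is absorbing.

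*Duration.* Let $D(j,y)$ be the expected remaining duration at the start of phase $(j,y)$. These numbers are the unique solution of
$$D(j,y)=t_j+\Big(1-\frac{y-t_j}{b_i}\Big)D(i,b_j).$$
Substitution, using $(1-f_j)t_j=f_jb_j$, shows that the solution is
$$D(j,y)=\frac{f_1b_1+f_2b_2-f_iy}{1-f}.$$
As $\Lambda=f_1b_1+f_2b_2-fb$, both initial phases have $D(j,y_i)=fc$. By (4), later phases have $D(j,b_i)\le fc$. Within a phase, the expected remainder is at most its initial value. Hence $R$ has type $(f,c)$.

*Waiting times.* Suppose that $R$ is served, and fix $i$. Assign numbers to states as follows:

- $0$ at the start of a call to $R_i$;
- $w_i$ at the start of $R$;
- $h+w_i$ outside $R$, where $h\le b$ is the expected wait for $R$;
- $s+y-t_j$ in phase $(j,y)$, where $s\le t_j$ is the expected remaining duration of the call to $R_j$.

All these numbers lie in $[0,b_i]$. Outside $R_i$, each is at least the duration of the next transition plus the expected next number. At the start of $R$, this follows from $(f_iw_i/\Lambda)y_i=w_i$. At the end of phase $(j,y)$, it follows from $\frac{y-t_j}{b_i}(h+w_i)\le y-t_j$. Elsewhere it follows from the definitions of $h$ and $s$.

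A nonnegative function with this property bounds the expected hitting time from above. Thus $R_i$ is served. ∎

To finish a construction, take two routines at the same vertex, of types $(f,c)$ and $(f',c)$, with $f,f'>0$ and $f+f'\le1$. Call them alternately forever. Both are served, since $f'c\le(1-f)c$ and $fc\le(1-f')c$. If they were built by Lemmas 4.1 and 4.2 and together use all leaf routines, the resulting finite-memory patrol is $\lambda$-safe.

### 4.2 Lines

Consider a line with vertices $0,\dots,n$ at positions $0=z_0<\dots<z_n=\mu$, where $n\ge2$. Put $\ell_i=z_i-z_{i-1}$. For $\lambda\ge\mu$, define
$$P_j=\prod_{i=1}^{j}\Big(1-\frac{2\ell_i}{\lambda-z_{i-1}}\Big),\qquad Q_j=\prod_{i=j+1}^{n}\Big(1-\frac{2\ell_i}{\lambda-\mu+z_i}\Big).$$

**Theorem 4.3.** *Assume unit costs and targets at both ends. Then $\mathrm{Val}$ is the least $\lambda\ge\mu$ such that $P_j+Q_j\ge1$ for all $0<j<n$. It is attained by a strategy that remembers only the direction of the last move. If all edges have length 1, then*
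$$\mathrm{Val}=n+\tfrac12\Big(1+\sqrt{2n^2+(-1)^n}\Big).$$

*Proof.* Take a $\lambda$-safe patrol. We know that $\lambda\ge\mu$. If $F_j$ is the share of the first $j$ edges, iterating (2) from both ends gives $1-F_j\le P_j$ and $F_j\le Q_j$. So the condition is necessary.

Conversely, suppose that it holds. For $0<j<n$, all factors of $P_j$ and $Q_j$ lie in $(-1,1)$. Hence $P_j+Q_j\ge1$ forces $P_j,Q_j>0$. Put $c_j=(\lambda-z_j)/P_j$ for $0\le j<n$. Then $c_0=\lambda$, and
$$P_j=P_{j-1}-\frac{2\ell_j}{c_{j-1}},\qquad c_j=c_{j-1}+\frac{\ell_j}{P_j}.$$
Repeated extension from the left leaf therefore gives, at each inner vertex $j$, a routine of type $(1-P_j,c)$ for any $c\in[c_{j-1},c_j]$. Symmetrically, extension from the right leaf gives type $(1-Q_j,c)$ for any $c\in[c'_{j+1},c'_j]$, where $c'_1>\dots>c'_n=\lambda$.

Let $j\ge1$ be the least index with $c_j\ge c'_{j+1}$. It exists because $n-1$ qualifies. We have $c_{j-1}\le c'_j$, by minimality if $j>1$ and by $c_0=\lambda$ if $j=1$. So the two intervals at $j$ intersect.

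Choose a common $c$ and alternate the two routines. Their shares sum to at most 1, so the patrol is $\lambda$-safe. By the construction in Lemma 4.1, its next move depends only on the current vertex and the direction of arrival.

For unit edges, the products telescope:
$$P_j=\frac{(\lambda-j)(\lambda-j-1)}{\lambda(\lambda-1)},\qquad Q_j=P_{n-j}.$$
The condition becomes $\lambda^2-(2n+1)\lambda+n+j^2+(n-j)^2\ge0$, which is strongest for $j=\lfloor n/2\rfloor$. The discriminant is then $2n^2+(-1)^n$. The smaller root is below $n$, and the larger root is the stated value. ∎

The optimal strategy is simple. At a vertex $i$ with $0<i<j$, a Defender moving left continues. A Defender moving right turns back with probability $\ell_i/(\mathrm{Val}-z_i)$. The rule to the right of $j$ is symmetric.

### 4.3 Trees

**Theorem 4.4.** *For every tree with unit costs whose leaves are targets,*
$$\frac23W\le\mathrm{TSP}-\mathrm{Val}\le\frac53W.$$
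*The shortest tour is optimal if and only if the tree is a star. The supremum of $\mathrm{TSP}/\mathrm{Val}$ over these trees is $4-2\sqrt2$.*

*Proof.* We have $\mathrm{TSP}=2\mu$. Theorem 3.2 gives the right inequality and $\mathrm{TSP}/\mathrm{Val}\le4-2\sqrt2$. Long unit lines approach this ratio by Theorem 4.3. Also, $W=0$ exactly when every edge meets a leaf, that is, for stars. It remains to prove the left inequality, and we may assume that there are at least two edges.

*Choosing the shares.* For a probability vector $f$ on the edges, let $g_e$ be the smaller of the $f$-weights of the two sides of $e$. Define
$$\lambda=\sum_e\frac{2\ell_e}{1+g_e/2},\qquad\Phi(f)_e=\frac{2\ell_e}{\lambda(1+g_e/2)}.$$
The map $\Phi$ is a continuous self-map of the simplex. By Brouwer's theorem it has a fixed point $f$, whose entries are all positive. Fix this $f$ and the corresponding $\lambda$.

Take a balanced root $o$ with respect to $f$. It is not a leaf, and the lower side $S_e$ of each edge has $f(S_e)=g_e\le\frac12$.

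*Building the routines.* Start with the leaf routines. At each vertex other than $o$, merge the routines of its child branches one at a time, and extend the result along the parent edge. At $o$, repeatedly merge the two routines with the smallest shares until two remain.

A routine covering an edge set $B$ is assigned the type
$$\big(f(B),\ \lambda(1+f(B)/2)\big).$$
The only exception is that both final routines receive $c=\lambda(1+f^*/2)$, where $f^*$ is the smaller of their shares. We check that the lemmas permit these choices.

First, $c$ never decreases from a constituent to the routine built from it. Only the larger final routine needs checking. If it is an extension, its constituent has share at most $f^*$ because $o$ is balanced. If it is a merge, its constituents were the two smallest routines at that time. Their shares are then at most the share $f^*$ of the other final routine.

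For an extension along $e$, we have $c_0=\lambda(1+g_e/2)$. The fixed-point equation gives $2\ell_e/c_0=f_e$, so the new share is correct. It is below 1 because $o$ is not a leaf. Moreover, $c-c_0\le\lambda f_e/2\le\ell_e$, so Lemma 4.1 applies.

For a merge, $c-c_i\le\lambda f_j/2$ and $c_i\ge\lambda$, which give (3). The condition $f_1,f_2\le1-f_1-f_2$ holds below $o$ because $f_1+f_2\le\frac12$. At $o$ it holds because a third routine is at least as large as each of the two being merged. So Lemma 4.2 applies.

Alternating the two final routines gives $\mathrm{Val}\le\lambda$.

*Estimating the gain.* By the definition of $\lambda$,
$$2\mu-\lambda=\sum_e\ell_e\frac{g_e}{1+g_e/2}.$$
Every edge $e'$ in $S_e$ has $g_{e'}\le g_e$, and $\lambda\le2\mu$. Therefore
$$g_e=f(S_e)\ge\frac{m_e}{\mu(1+g_e/2)}.$$
If $g_e\le\frac25$, this gives $\frac{g_e}{1+g_e/2}\ge\frac{25}{36}\cdot\frac{m_e}\mu$. If $g_e>\frac25$, then $\frac{g_e}{1+g_e/2}>\frac13\ge\frac23\cdot\frac{m_e}\mu$. Summing over $e$ yields $2\mu-\lambda\ge\frac23W$. ∎

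### 4.4 Airports

An airport in [10] has a central vertex and three terminals. Terminal $i$ is a path of $k_i$ halls, with two gates attached to each hall. The gates are the targets, and all lengths and costs are 1. With $K=k_1+k_2+k_3$ halls, the tour has length $6K$.

The edge above the $j$-th hall from the tip of a terminal has $m_e=\min(3j-1,3K-3j)$. Gate edges have $m_e=0$. The airport drawn in [10] has terminals with 2, 1 and 3 halls, so $W=4/3$. Its tour has length 36, while Theorem 4.4 gives
$$33.7<\mathrm{Val}<35.2 .$$

In general, $W=I/K+O(1)$, where $I=\sum_i\int_0^{k_i}\min(z,K-z)\,dz$. If all $k_i\le K/2$, then $I=\frac12\sum_ik_i^2$. If, say, $k_1>K/2$, then $I=K^2/4-k_2k_3$. In both cases $K^2/6\le I\le K^2/4$. Hence
$$\frac1{54}-O(1/K)\le\frac{\mathrm{TSP}-\mathrm{Val}}{\mathrm{TSP}}\le\frac5{72}+O(1/K).$$

## 5 General Undirected Graphs

In this section we transfer the lower bounds from trees to all undirected graphs.

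### 5.1 The Held–Karp bound

For $X\subseteq V$, let $\alpha(X)$ be the largest cost of a target in $X$, or 0 if there is none. Put $\rho(X)=\min(\alpha(X),\alpha(V\setminus X))$, and let $\delta(X)$ be the set of edges leaving $X$. Define
$$\mathrm{HK}=\min\Big\{\sum_e\ell_ex_e:\ x\ge0,\ \ x(\delta(X))\ge2\rho(X)\text{ for all }\emptyset\ne X\subsetneq V\Big\}.$$
For unit costs, this is the Held–Karp bound for a tour of the targets [9]. For rational costs, it is computable in polynomial time, with separation by minimum cuts.

**Lemma 5.1.** *There are a tree with positive real lengths and a map $\varphi$ from $V$ to its vertices such that:*

1. *$\varphi$ does not increase distances, and every leaf lies in $\varphi(T)$;*
2. *$\mathrm{HK}=\sum_e2\ell_e\rho(X_e)$, where $e$ ranges over tree edges and $X_e$ is the preimage of a side of $e$;*
3. *the tree has a $\mathrm{Val}(G)$-safe patrol, where each vertex of $\varphi(T)$ is a target with the largest cost among its preimages.*

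*Proof.* The dual program maximizes $\sum_X2\rho(X)y_X$ over nonnegative weights on cuts, subject to $\sum_{X:e\in\delta(X)}y_X\le\ell_e$ for each edge of $G$. Among its optimal solutions, choose one that minimizes $\sum_Xy_X|X||V\setminus X|$. All cuts in its support have $\rho(X)>0$.

Suppose that two of these cuts $X,Y$ cross, meaning that they divide $V$ into four nonempty parts. After complementing if necessary, a costliest target lies outside $X\cup Y$. Then $\rho=\alpha$ on subsets of $X\cup Y$.

If $\alpha(X\cap Y)$ is at most both $\alpha(X\setminus Y)$ and $\alpha(Y\setminus X)$, then
$$\rho(X)+\rho(Y)=\rho(X\setminus Y)+\rho(Y\setminus X).$$
Otherwise $\rho(X)+\rho(Y)=\rho(X\cap Y)+\rho(X\cup Y)$. Move a small weight from $X,Y$ to the corresponding pair of cuts. The objective is unchanged. The total weight separating two vertices never increases, and it decreases for some pair. This contradicts the choice of $y$.

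Pairwise noncrossing cuts can be represented by the edges of a tree, with a map $\varphi$ under which the two sides of each edge pull back to its cut [4]. Give the edge of $X$ length $y_X$. Dual feasibility shows that $\varphi$ does not increase distances. Every leaf lies in $\varphi(T)$ because $\rho(X)>0$. Duality gives item 2.

Finally, take a $\mathrm{Val}(G)$-safe patrol in $G$, and replace each move by the tree path between the images of its endpoints. The new walk is almost surely infinite, because every target is visited infinitely often.

Consider a tree departure made while simulating the move $v_nv_{n+1}$. The tree history, including the edge now being taken, is determined by $v_1,\dots,v_{n+1}$. The time until the next arrival at $\varphi(\tau)$ is at most $H_{n,\tau}$. Averaging gives item 3. ∎

**Theorem 5.2.** *Let $G$ be undirected.*

*(a) For unit costs, with $D$ the largest distance between two targets,*
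$$\mathrm{Val}\ge\frac{2+\sqrt2}4\,\mathrm{HK}\qquad\text{and}\qquad\mathrm{Val}\ge\mathrm{HK}-\frac56D .$$

*(b) For arbitrary costs, $\mathrm{Val}\ge\mathrm{HK}/(2\ln2)$.*

*The constants $(2+\sqrt2)/4$ and $1/(2\ln2)$ are best possible, even on lines.*

*Proof.* Work in the tree of Lemma 5.1, with $\lambda=\mathrm{Val}(G)$.

(a) Here $\mathrm{HK}=2\mu$. Both bounds follow from Theorem 3.2 once we show that $W\le D/2$.

The tree has diameter at most $D$. Root it at the midpoint of a longest path, noting that subdividing an edge cannot decrease $W$. With $S_e$ the lower side of $e$,
$$\mu W\le\sum_e\ell_e\mu(S_e)=\sum_{e'}\ell_{e'}\operatorname{dist}(\text{root},e')\le\mu D/2 .$$
A line of $n$ unit edges has $\mathrm{HK}=2n$, so Theorem 4.3 proves sharpness.

(b) Let $S$ be the side of $e$ with the smaller share, and put $g_e=f(S)\le\frac12$. This side contains a target of cost at least $\rho(X_e)$. So (1) applies with $A=\lambda/\rho(X_e)$, and
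$$\mathrm{HK}\le\lambda\sum_e\frac{f_e}{1-g_e}.$$

For $0\le\theta<\frac12$, the edges with $g_e>\theta$ have total share at most $1-2\theta$. Indeed, if there are any, take two leaves of the smallest subtree containing them. Beyond these leaves lie two disjoint sides that contain none of these edges and have shares greater than $\theta$. Consequently,
$$\sum_e\frac{f_e}{1-g_e}=1+\int_0^{1/2}\frac{\sum_{e:\,g_e>\theta}f_e}{(1-\theta)^2}\,d\theta\le1+\int_0^{1/2}\frac{1-2\theta}{(1-\theta)^2}\,d\theta=2\ln2 .$$

For sharpness, take the unit line $0,\dots,2k$ with costs $\alpha(j)=1/\max(j,2k-j)$. The sweep has value 2, whereas $\mathrm{HK}\ge4\sum_{j=0}^{k-1}1/(2k-j)$, which tends to $4\ln2$. ∎

### 5.2 Tours as approximations

Christofides' algorithm [6] takes a minimum spanning tree of the targets in the shortest-path metric, and adds a minimum perfect matching on its odd-degree vertices.

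**Theorem 5.3.** *On undirected graphs with unit costs, Christofides' tour has length at most $(3-\sqrt2)\mathrm{Val}$. The supremum of $\mathrm{TSP}/\mathrm{Val}$ over these graphs is at least $4/3$.*

*Proof.* Put $\lambda=\mathrm{Val}$, and let $M$ be the length of the spanning tree. We first show that $M\le\lambda$.

Fix a $\lambda$-safe patrol, and define $L(n)$ as in Section 3. For $\theta>0$, join targets at distance at most $\theta$, and call the resulting components *classes*. If there are $k(\theta)$ classes, Kruskal's algorithm gives $M=\int_0^\infty(k(\theta)-1)\,d\theta$.

A *switch* is a visit to a target whose class differs from the class $C$ of the previously visited target. It opens a period lasting until the next visit to $C$. This period has conditional expected duration at most $\lambda$. Once all targets have been visited, which takes expected time at most $|T|\lambda$, exactly $k(\theta)-1$ periods are open during every move.

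Each switch ends a stretch between consecutive target visits that lasts longer than $\theta$. Let $N_n(\theta)$ count the stretches longer than $\theta$ completed within the first $n$ moves. Then
$$(k(\theta)-1)\,(L(n)-|T|\lambda)\le\lambda\,\mathbb E N_n(\theta).$$
Integrating over $\theta$ gives $M(L(n)-|T|\lambda)\le\lambda L(n)$. Letting $n\to\infty$ proves $M\le\lambda$.

Let $J$ be the set of odd-degree vertices of the spanning tree. The Edmonds–Johnson theorem [7] states that a minimum perfect matching on $J$ in the shortest-path metric costs no more than any nonnegative edge vector giving weight at least 1 to each cut with an odd number of vertices of $J$ on each side. Half of an optimal Held–Karp solution is such a vector. By Theorem 5.2(a), the tour has length at most
$$M+\mathrm{HK}/2\le\lambda+(2-\sqrt2)\lambda .$$

For the lower bound, take two vertices joined by three internally disjoint paths of $m\ge2$ unit edges. Glue $k$ copies at one of these two vertices, and make every vertex a target.

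A closed walk through all vertices omits at most one edge of each path. Its edge multiplicities have the same parity along a path, and they are even on at least one path of each copy. Hence $\mathrm{TSP}\ge4k(m-1)$.

The Defender can instead repeatedly choose a copy and two of its paths uniformly at random, and traverse that cycle. Each round takes time $2m$ and visits any given target with probability at least $2/(3k)$. So $\mathrm{Val}\le2m+3km$. Letting $k,m\to\infty$ gives the ratio $4/3$. ∎

## 6 Conclusion

Randomization reduces expected detection time even when all costs are equal and the terrain is a line. For unit costs on undirected graphs, long lines also give the largest possible relative gain over the Held–Karp bound. Theorem 5.2 supplies a polynomial-time lower bound against which synthesized strategies can be measured.

Several questions remain open. For general trees we determine the gain only within a factor $5/2$, and our strategy may use exponentially many memory elements. For general undirected graphs with unit costs, the worst ratio of the tour to the optimum lies somewhere in $[4/3,\,3-\sqrt2]$. Our reduction to trees does not cover directed graphs.
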